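# A New Central Path and an Õ(mn² + n^ω) Algorithm for Monotone Affine Variational Inequality Problems with Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for variational inequality problems often linearize the constraints, because curved constraints are considered much more expensive than their linear approximations. In this paper, we study this expense for a monotone affine mapping and $m$ convex quadratic constraints in $n$ variables, with a nonempty feasible set contained in a known ball. This class includes convex quadratically constrained quadratic programming. We give a deterministic algorithm that reduces the gap function and the constraint violations of the normalized problem to $\varepsilon$ in
$$O\big((mn^2\log^5(2m)+n^\omega)\log(2m/\varepsilon)\big)$$
exact arithmetic operations, where $\omega$ is an exponent of matrix multiplication. No constraint qualification or strong monotonicity is needed. Up to logarithmic factors, this is the cost of reading dense data and inverting one matrix. It removes the factor $\sqrt m$ from the classical interior point bound, and for dense data it is optimal up to logarithmic factors whenever $m\ge n^{\omega-2}$.

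## 1 Introduction

Let $c_1,\dots,c_m$ be convex functions on $R^n$, let $S=\{x\mid c_i(x)\le0,\ i=1,\dots,m\}$, and let $F$ map $R^n$ into itself. The variational inequality problem (VI) asks for a point $x^*\in S$ with
$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all } y\in S. \tag{1}$$
Two standard measures of the error in (1) are the gap function of Auslender [1],
$$g(x)=\max\{\langle F(x),x-y\rangle\mid y\in S\}, \tag{2}$$
and the regularized gap function of Fukushima [7],
$$\hat f(x)=\max\{\langle F(x),x-y\rangle-\tfrac12\langle y-x,G(y-x)\rangle\mid y\in S\}, \tag{3}$$
where $G$ is symmetric and positive definite.

Both require an optimization over $S$. To avoid this cost, Taji and Fukushima [16] replaced $S$ by the polyhedron $T(x)$ obtained by linearizing all constraints at $x$, and built a successive quadratic programming method on the resulting merit function. Linearized constraints also underlie several recent methods [18, 19, 20], whose complexity bounds are polynomial in the inverse accuracy or in a condition number.

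How much more expensive is the original problem than one linearization of it? The basic case of this question is
$$F(x)=Ax+b,\quad A+A^T\succeq0,\qquad c_i\ \text{quadratic with Hessian } H_i\succeq0. \tag{4}$$
It contains convex quadratically constrained quadratic programming (QCQP). Hence it also contains the evaluation of (2) and (3) over such a set, and the subproblems of methods that keep second-order models of general convex constraints [8]. Dense data consist of about $mn^2/2$ numbers, so forming $T(x)$ at a single point already takes order $mn^2$ operations.

Interior point methods [12, 14] need $\tilde O(\sqrt m)$ iterations, where $\tilde O$ hides logarithmic factors. Each iteration reads all the data and factors a matrix, which gives $\tilde O(\sqrt m\,(mn^2+n^\omega))$ operations. Here $\omega\in(2,3]$ is any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. For QCQP, the cutting plane method of [9] gives $\tilde O(mn^3)$. One can also pass to semidefinite programming, where faster randomized algorithms have appeared very recently [21]. For $m\ge n$, one of the bounds there is $\tilde O(mn^2+\min\{m,n^2\}n^{5/2+\zeta})$ for any fixed $\zeta>0$.

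For linear constraints, much of the work in an iteration can be saved by partial updating, which goes back to Karmarkar [10] and Vaidya [17]. Robust central path methods [4, 11] develop this idea, and tall dense linear programs can be solved in nearly linear time [2]. These methods use the fact that one constraint contributes a matrix of small rank to the Newton system. A quadratic constraint may contribute a matrix of rank $n$, so a change in one multiplier can call for a new factorization.

In this paper, we show that problem (1), (4), with $S$ nonempty and contained in a known ball, can be solved deterministically in $\tilde O(mn^2+n^\omega)$ operations (Theorem 4.3). For $m=n$ this lowers the classical bound from $n^{3.5}$ to the input size $n^3$, even with ordinary matrix multiplication. We know of no earlier algorithm that attains this bound for all $m$ and $n$, even for QCQP. We count exact arithmetic operations, comparisons and square roots, and make no claim about bit complexity.

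The proof has two main parts.

* Section 2 introduces a central path on which the multipliers are bounded below. While the path parameter is halved, the weighted sum of the $H_i$ then stays within a range of ratio $O(m)$ around one fixed matrix. One inversion therefore provides a preconditioner for about $\sqrt m$ iterations.
* Section 3 gives each constraint its own point of linearization. A tree of summed Hessians finds the outdated linearizations without looking at the others.

Several ingredients are adapted from earlier work. The path can be viewed as a shifted barrier [6] for the multipliers. Separate Taylor expansions for separate terms appear in incremental Newton methods [15]. Allowing a small error in every constraint and removing it gradually is the principle of [4, 11]. Trees of random sketches are used to detect changes in [5], whereas our tree is exact. The inner linear solver is Nesterov's acceleration [13] with an implicit monotone part, as in [3].

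## 2 A New Central Path

We assume (4) throughout. Until Theorem 4.3 we also assume that $\sum_iH_i$ is positive definite and that
$$S^\circ=\{x\mid s_i(x)>0,\ i=1,\dots,m\},\qquad s_i=-c_i,$$
is nonempty. These two assumptions will be removed by an embedding. We use the constants
$$L=\lceil\log_2m\rceil+2,\qquad \beta=\frac1{1000L^4}. \tag{5}$$

For a matrix $M$ with positive semidefinite symmetric part, put
$$\|d\|_M=\langle d,Md\rangle^{1/2},\qquad \|e\|_M^*=\sup\{\langle e,d\rangle\mid\|d\|_M\le1\}\in[0,\infty].$$
The gradient and Hessian of $-\log s_i$ are
$$p_i(x)=\frac{\nabla c_i(x)}{s_i(x)},\qquad B_i(x)=p_i(x)p_i(x)^T+\frac{H_i}{s_i(x)}. \tag{6}$$

**Lemma 2.1** *Let $s_i(y)>0$ and $\|x-y\|_{B_i(y)}\le\rho<1$. Then $s_i(x)>0$ and, for every vector $e$,*
$$\|e\|^*_{B_i(x)}\le\frac{\|e\|^*_{B_i(y)}}{1-\rho},\qquad \|p_i(y)+B_i(y)(x-y)-p_i(x)\|^*_{B_i(y)}\le\frac{\rho^2}{1-\rho}.$$

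**Proof.** The negative logarithm of a concave quadratic function is standard self-concordant. By [14, Theorem 2.1.1], we have $s_i(x)>0$ and
$$(1-t\rho)^2B_i(y)\preceq B_i(y+t(x-y))\preceq(1-t\rho)^{-2}B_i(y),\qquad 0\le t\le1.$$
The case $t=1$ gives the first inequality. Integration bounds the left side of the second by $\rho\int_0^1((1-t\rho)^{-2}-1)\,dt=\rho^2/(1-\rho)$. □

Given $\mu>0$ and positive weights $w_1,\dots,w_m$, define
$$P(x)=\sum_iw_is_i(x),\qquad Q=\sum_iw_iH_i.$$
The function $P$ is nonnegative on $S$, and its Hessian $-Q$ is negative definite. It will serve as the merit function that bounds the number of iterations.

**Definition 2.2** Let $1/8\le\tau\le1$. The *residual* of $x\in S^\circ$ with *errors* $e_1,\dots,e_m\in R^n$ is
$$r=\frac{F(x)}\mu-\tau\nabla P(x)+\sum_i\big(p_i(x)+e_i\big). \tag{7}$$
We call $x$ *$\tau$-central* if the errors can be chosen so that $\|e_i\|^*_{B_i(x)}\le1/2$ for all $i$ and $\|r\|_Q^*\le1/4$.

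When the errors and the residual vanish, (7) says that
$$F(x)+\sum_i\lambda_i\nabla c_i(x)=0,\qquad \lambda_i=\mu\Big(\tau w_i+\frac1{s_i(x)}\Big).$$
The usual central path corresponds to $w=0$. We shall instead keep $\mu$ and $w$ fixed and decrease $\tau$ from $1$ to $1/8$.

**Lemma 2.3** *If $x$ is $\tau$-central, then for all $y\in S$,*
$$\frac1\mu\langle F(x),x-y\rangle\le\tau\big(P(x)-P(y)\big)+2m-\frac12\sum_i\frac{s_i(y)}{s_i(x)}. \tag{8}$$

**Proof.** Put $d=y-x$, $\alpha_i=s_i(y)/s_i(x)\ge0$ and $\gamma_i=\langle d,H_id\rangle/(2s_i(x))\ge0$. Since $c_i$ is quadratic,
$$\langle p_i(x),d\rangle=1-\alpha_i-\gamma_i,\qquad \|d\|^2_{B_i(x)}=(1-\alpha_i-\gamma_i)^2+2\gamma_i\le(1+\alpha_i+\gamma_i)^2.$$
Hence $\langle p_i(x)+e_i,d\rangle\le\frac32-\frac12\alpha_i$. By (7), the left side of (8) equals
$$\tau\big(P(x)-P(y)\big)-\frac\tau2\|d\|_Q^2-\langle r,d\rangle+\sum_i\langle p_i(x)+e_i,d\rangle.$$
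The two middle terms sum to at most $(\|r\|_Q^*)^2/(2\tau)\le1/4$. This proves (8). □

**Definition 2.4** A quadruple $(\mu,w,\bar x,\bar e)$ with $\bar x\in S^\circ$ is *admissible* if
$$w_is_i(\bar x)\ge1,\quad \|\bar e_i\|^*_{B_i(\bar x)}\le4L^3\beta^2\quad(i=1,\dots,m),\qquad P(\bar x)\le3m,$$
and the residual of $\bar x$ with errors $\bar e_i$ at $\tau=1$ satisfies $\|r\|_Q^*\le16\beta^2$.

In particular, such a point $\bar x$ is $1$-central. The next proposition contains the property for which the path was designed.

**Proposition 2.5** *Let $(\mu,w,\bar x,\bar e)$ be admissible. Then $g(\bar x)\le5m\mu$. Every $\tau$-central point $x$ satisfies*
$$\frac1{s_i(x)}\le14m\,w_i,\qquad i=1,\dots,m, \tag{9}$$
*and if $\tau=1/8$, then also $P(x)\le8m$.*

**Proof.** The bound on $g(\bar x)$ follows from (8), since $P(\bar x)\le3m$ and $P(y)\ge0$. Next apply (8) to $x$ with $y=\bar x$, and to $\bar x$ with $y=x$. Adding and using the monotonicity of $F$, we obtain
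$$(1-\tau)P(x)+\frac12\sum_i\frac{s_i(\bar x)}{s_i(x)}\le(1-\tau)P(\bar x)+4m.$$
Thus $s_i(\bar x)/s_i(x)\le14m$, which gives (9) because $1/s_i(\bar x)\le w_i$. For $\tau=1/8$ we get $P(x)\le3m+32m/7\le8m$. □

## 3 Selective Linearization of the Constraints

In this section, we show how to maintain the sum in (7) while $x$ moves, without evaluating every constraint. We start from $x=\bar x\in S^\circ$ with errors satisfying $\|\bar e_i\|^*_{B_i(\bar x)}\le4L^3\beta^2$.

Each constraint has its own linearization point $y_i$. We write
$$B_i=B_i(y_i),\qquad B=\sum_iB_i,\qquad \ell_i(x)=p_i(y_i)+B_i(x-y_i).$$
It also has a vector $u_i$, called its *debt*, and its current error is defined by
$$e_i=\ell_i(x)+u_i-p_i(x). \tag{10}$$

A debt is created with a *period* $h$, which is a power of two. It is paid off in $h$ equal installments during the next $h$ iterations, unless a new debt replaces it earlier. We denote by $k_i$ the installment due in the next iteration, with $k_i=0$ if the debt has been paid, and we put $k=\sum_ik_i$.

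Let $\bar h$ be the least power of two with $\bar h\ge\sqrt m$. Initially $y_i=\bar x$, and $u_i=\bar e_i$ with period $\bar h$.

Arrange the indices as the leaves of a balanced binary tree of depth $L-2$, and identify each node with the set $I$ of leaves below it. The node stores a point $y_I$, initially $\bar x$, and the matrix $B_I=\sum_{i\in I}B_i$. For a leaf, $y_{\{i\}}$ is $y_i$.

An *iteration with step $d$* sets $x:=x+d$, sets $u_i:=u_i-k_i$ for all $i$, and then applies the following test to the root.

**Test($I$)** If $\|x-y_I\|_{B_I}\le\beta$, do nothing. Otherwise *refresh* $I$ as follows.

* If $I$ is not a leaf, set $y_I:=x$, test both children, and recompute $B_I$ as the sum of their matrices.
* If $I=\{i\}$, create the new debt $u_i:=\ell_i(x)+u_i-p_i(x)$. Then set $y_i:=x$ and recompute $B_i$ and $\ell_i$. The new period is the largest power of two not exceeding $\min\{a,\bar h\}$, where $a$ is the number of iterations since the previous debt of $i$ was created.

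A refresh does not change $\ell_i(x)+u_i$. Therefore, with $B$ and $k$ taken at the start of an iteration,
$$\text{the iteration changes }\ \sum_i\big(p_i(x)+e_i\big)\ \text{ by exactly }\ Bd-k. \tag{11}$$

**Proposition 3.1** *Suppose that each of the first $t\ge0$ iterations has a step with $\|d\|_B\le\beta$, where $B$ is taken at the start of that iteration. Then these iterations are well defined, and after them the following hold.*

*(a) $x\in S^\circ$, and at most $5\sqrt m\,t$ refreshes have occurred.*

*(b) $\|e_i\|^*_{B_i(x)}\le10L^3\beta^2$ for all $i$. If $t\ge4\sqrt m$, then $\|e_i\|^*_{B_i(x)}\le2L^3\beta^2$.*

*(c) $\|k\|_B^*\le30L^{7/2}\beta^2$.*

**Proof.** (a) Let $y_I'$ be the point stored at the parent of $I$, with $y_I'=x$ for the root. At the end of every iteration,
$$\|y_I'-y_I\|_{B_I}\le\beta.$$
Indeed, $I$ is tested whenever $y_I'$ changes. Moreover, $y_I$ and $B_I$ change only when $I$ is refreshed, and then $y_I=y_I'$.

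The path from a leaf $\{i\}$ to the root has at most $L-1$ nodes, and $B_i\preceq B_I$ for each of them. Hence $\|x-y_i\|_{B_i}\le(L-1)\beta$. Allowing for one more step, we have at all times
$$\|x-y_i\|_{B_i}\le\rho:=L\beta. \tag{12}$$
By Lemma 2.1, the point $x$ stays in $S^\circ$, so every refresh is well defined.

Between consecutive refreshes of $I$, and before the first one, the matrix $B_I$ is constant and the lengths $\|d\|_{B_I}$ of the steps sum to more than $\beta$. The nodes at depth $j$ are disjoint and there are at most $2^j$ of them. For a single step, the Cauchy–Schwarz inequality gives
$$\sum_{I\text{ at depth }j}\|d\|_{B_I}\le2^{j/2}\|d\|_B\le2^{j/2}\beta.$$
The number of refreshes is therefore at most $t\sum_{j=0}^{L-2}2^{j/2}\le5\sqrt m\,t$.

(b) By (10), (12) and Lemma 2.1,
$$\|e_i\|^*_{B_i(x)}\le\frac1{1-\rho}\Big(\|u_i\|^*_{B_i}+\frac{\rho^2}{1-\rho}\Big). \tag{13}$$
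A new debt equals the current error, so (13) also bounds a new debt in terms of the unpaid part of its predecessor. Payments only decrease the norm of a debt.

Divide the successive debts of constraint $i$ into *chains*, starting a new chain whenever the preceding debt has been fully paid. If a debt of period $h$ is replaced before it is fully paid, then $a<h$, and the next period is at most $h/2$. There are at most $L-1$ possible periods, so a chain contains at most $L-1$ debts.

Thus each debt and each error is bounded by at most $L$ applications of (13). The starting value is $\eta=4L^3\beta^2$ for the first chain and $\eta=0$ for the others. Since $(1-\rho)^{L+1}\ge1/2$, the resulting bound is
$$2\eta+2L\rho^2=2\eta+2L^3\beta^2\le10L^3\beta^2. \tag{14}$$
The periods in the first chain sum to less than $2\bar h<4\sqrt m$. If $t\ge4\sqrt m$, the current debt is therefore either fully paid or in a later chain. In both cases we may take $\eta=0$.

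(c) We claim that at most $9h^2$ constraints have an installment due on a debt of period $h$. For $h=\bar h$ this follows from $m\le\bar h^2$.

If $h<\bar h$, such a debt was created within the last $h$ iterations, by a refresh with $a<2h$. Let $\delta_i$ be the sum of $\|d\|_{B_i}$ over the last $\min\{3h,t\}$ iterations, each term computed with the matrix then in force. Every constraint under consideration has $\delta_i>\beta$. On the other hand, the triangle inequality in $R^m$ gives $(\sum_i\delta_i^2)^{1/2}\le3h\beta$. This proves the claim.

By (14), an installment on a debt of period $h$ satisfies $\|k_i\|^*_{B_i}\le10L^3\beta^2/h$. Using the Cauchy–Schwarz inequality and summing over the periods, we obtain
$$(\|k\|_B^*)^2\le\sum_i(\|k_i\|^*_{B_i})^2\le9L\,(10L^3\beta^2)^2.$$
This completes the proof. □

**Lemma 3.2** *Under the hypothesis of Proposition 3.1, the initialization and the $t$ iterations can be carried out in $O((m+\sqrt m\,t)n^2)$ operations, in such a way that*
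$$k,\qquad \sum_i\big(p_i(x)+e_i\big),\qquad \sum_ip_i(y_i)p_i(y_i)^T,\qquad \sum_i\frac{H_i}{s_i(y_i)}$$
*are available after every iteration, and all the errors $e_i$ are available at the end.*

**Proof.** Building the tree from the leaves upward costs $O(mn^2)$. Apart from recursive calls, a test or a refresh costs $O(n^2)$. The number of tests is at most $t$ plus twice the number of refreshes.

We do not update the debts individually. For each debt we store its initial value, creation time and period, from which its current value is found in $O(n)$ operations. We also store $k$ and $\sum_iu_i$, and a list of the debts that expire in each iteration. Maintaining these two sums costs $O(n)$ per iteration and $O(n)$ per debt.

Finally, we store the two matrix sums in the statement and the vector $\sum_i(p_i(y_i)-B_iy_i)$. They are updated in $O(n^2)$ operations when a leaf is refreshed. By (10), they yield $\sum_i(p_i(x)+e_i)$ in $O(n^2)$ operations. At the end, each $e_i$ is computed from (10) in $O(n^2)$ operations. The bound now follows from Proposition 3.1(a). □

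## 4 Path-Following Algorithm

In this section, we present the algorithm and bound its cost. Its linear systems have the matrix $M=A/\mu+\tau Q+B$. By (6), we can write $M=N+D+C$, where
$$N=\frac A\mu+\sum_ip_i(y_i)p_i(y_i)^T,\qquad D=\frac Q8,\qquad C=\Big(\tau-\frac18\Big)Q+\sum_i\frac{H_i}{s_i(y_i)}. \tag{15}$$
Refreshing a leaf changes $N$ by a matrix of rank at most two. All changes of high rank are in $C$, and the next lemma uses $C$ only through products with vectors. Put
$$\theta=\frac1{12\sqrt m},\qquad W=(N+D/\theta)^{-1}.$$

**Lemma 4.1** *Suppose that $0\preceq C\preceq120mD$ and that $W$ is given. For any $q\in R^n$, we can compute in $O(\sqrt m\,Ln^2)$ operations a vector $z$ such that, with $z^*=M^{-1}q$,*
$$\|Mz-q\|_Q^*\le\beta\|z^*\|_M,\qquad\|z-z^*\|_M\le3\beta\|z^*\|_M. \tag{16}$$

**Proof.** Start from $z=\bar z=0$ and repeat the update $(z,\bar z)\mapsto(z_+,\bar z_+)$ given by
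$$\tilde z=(1-\theta)\bar z+\theta z,\qquad z_+=W\big(q-C\tilde z+(\theta^{-1}-1)Dz\big),\qquad\bar z_+=(1-\theta)\bar z+\theta z_+.$$
For the analysis, subtract $z^*$ from all these vectors. The middle equation becomes
$$(N+D)z_++C\tilde z+(\theta^{-1}-1)D(z_+-z)=0. \tag{17}$$
Taking the inner product with $2\theta z_+$ and using $\langle Nz_+,z_+\rangle\ge0$, we get
$$2\theta\langle C\tilde z,z_+\rangle\le(1-\theta)\|z\|_D^2-\|z_+\|_D^2-(1-\theta)\|z_+-z\|_D^2.$$
Since $\bar z_+-\tilde z=\theta(z_+-z)$, we also have
$$\begin{aligned}\|\bar z_+\|_C^2&=2\langle C\tilde z,\bar z_+\rangle-\|\tilde z\|_C^2+\theta^2\|z_+-z\|_C^2\\&\le(1-\theta)\|\bar z\|_C^2+2\theta\langle C\tilde z,z_+\rangle+120m\theta^2\|z_+-z\|_D^2.\end{aligned}$$
Now $120m\theta^2=5/6\le1-\theta$. Hence $E=\|\bar z\|_C^2+\|z\|_D^2$ satisfies $E_+\le(1-\theta)E$. Its initial value is at most $\|z^*\|_M^2$.

By (17), the residual of the new iterate is $C(z_+-\tilde z)-(\theta^{-1}-1)D(z_+-z)$. Since $C\preceq120mD$, its norm $\|\cdot\|_Q^*$ is $O(m\sqrt E)$. A fixed number $O(\theta^{-1}\log(m/\beta))=O(\sqrt m\,L)$ of updates therefore gives the first inequality in (16). Each update costs $O(n^2)$.

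In the original variables, $\|z-z^*\|_M^2=\langle Mz-q,z-z^*\rangle$. Together with $\|\cdot\|_Q\le\sqrt8\,\|\cdot\|_M$, this gives the second inequality. □

The following algorithm performs one *stage*, which halves $\mu$.

**Algorithm**

**Step 0** Take an admissible quadruple $(\mu,w,\bar x,\bar e)$. Set $x:=\bar x$ and $\tau:=1$. Initialize the structure of Section 3, and compute $Q$ and $W$.

**Step 1** Compute the residual $r$ from (7). By Lemma 4.1, find approximate solutions $v$ and $z$ of
$$Mv=\nabla P(x),\qquad Mz=k-r.$$

**Step 2** With the convention $\beta/0=\infty$, set
$$\Delta:=\min\Big\{\tau-\frac18,\ \frac\beta{\sqrt m},\ \frac\beta{2\|v\|_M}\Big\},\qquad d:=z-\Delta v.$$

**Step 3** Perform the iteration of Section 3 with step $d$. For each refreshed leaf, update $W$ by two applications of the Sherman–Morrison formula. Set $\tau:=\tau-\Delta$. If $\tau>1/8$, go to Step 1.

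**Step 4** Return $(\mu/2,\,w^+,\,x,\,2e)$, where $w_i^+=w_i/4+1/s_i(x)$.

**Theorem 4.2** *The algorithm returns an admissible quadruple after $O(\sqrt m\,L^4)$ iterations and $O(mn^2L^5+n^\omega)$ operations.*

**Proof.** *Size of the steps.* We first show by induction that every step satisfies $\|d\|_M\le\beta$ and leaves a residual with $\|r\|_Q^*\le4\beta^2$. Suppose this holds for all earlier iterations. Since $\|\cdot\|_B\le\|\cdot\|_M$, Proposition 3.1 applies, and all points visited so far are central for their values of $\tau$. In particular, (9) holds at each $y_i$, so that
$$0\preceq C\preceq15mQ=120mD.$$
Thus Lemma 4.1 applies in Step 1.

Put $v^*=M^{-1}\nabla P(x)$, $V=\|v^*\|_M$ and $z^*=M^{-1}(k-r)$. We have $\|r\|_Q^*\le16\beta^2$, including in the first iteration. Since $\|z^*\|_M^2=\langle k-r,z^*\rangle$, Proposition 3.1(c) and (5) give
$$\|z^*\|_M\le\|k-r\|_M^*\le30L^{7/2}\beta^2+16\sqrt8\,\beta^2\le\frac\beta{32}. \tag{18}$$
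By (16),
$$\|z\|_M\le\frac\beta{30},\qquad(1-3\beta)V\le\|v\|_M\le(1+3\beta)V. \tag{19}$$
Hence $\|d\|_M\le\beta/30+\beta/2\le\beta$ and $\Delta V\le0.51\beta$. Moreover, (16) gives
$$Md=k-r-\Delta\nabla P(x)+\chi,\qquad\|\chi\|_Q^*\le\beta\big(\|z^*\|_M+\Delta V\big)\le\beta^2. \tag{20}$$
By (7), (11) and $\nabla P(x+d)=\nabla P(x)-Qd$, the new residual is
$$r+Md+\Delta\nabla P(x)-k-\Delta Qd=\chi-\Delta Qd.$$
Its norm $\|\cdot\|_Q^*$ is at most $\beta^2+\sqrt8\,\Delta\beta\le4\beta^2$. This completes the induction.

*Number of iterations.* Let $v'=M^{-T}\nabla P(x)$. Although $M$ need not be symmetric, we have
$$\|v'\|_M^2=\langle v',\nabla P(x)\rangle=\langle\nabla P(x),v^*\rangle=V^2.$$
The concavity of $P$, (18) and (20) imply
$$P(x+d)-P(x)\le\langle\nabla P(x),d\rangle=\langle v',Md\rangle\le\frac\beta{16}V-\Delta V^2. \tag{21}$$

An iteration with $\Delta=\tau-1/8$ is the last one. At most $\sqrt m/\beta$ iterations have $\Delta=\beta/\sqrt m$. Maximizing the right side of (21) over $V$ shows that each of these increases $P$ by at most $\beta\sqrt m/1024$. Together they increase it by less than $m$.

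In every other iteration, $\Delta=\beta/(2\|v\|_M)$ and $\|v\|_M\ge\sqrt m/2$. By (19), we then have $\Delta V\ge7\beta/16$ and $V\ge7\sqrt m/16$, so $P$ decreases by at least $\beta\sqrt m/8$. Since $P$ starts at no more than $3m$ and remains nonnegative, there are at most $32\sqrt m/\beta$ such iterations. The total number $t$ of iterations therefore satisfies
$$4\sqrt m\le\frac{7\sqrt m}{8\beta}\le t\le\frac{33\sqrt m}\beta+1, \tag{22}$$
where the lower bound follows from $\Delta\le\beta/\sqrt m$.

*Admissibility of the output.* Clearly $w_i^+s_i(x)\ge1$. By Proposition 2.5,
$$\sum_iw_i^+s_i(x)=\tfrac14P(x)+m\le3m.$$
By (22) and Proposition 3.1(b), $\|2e_i\|^*_{B_i(x)}\le4L^3\beta^2$. Multiplying (7) at $\tau=1/8$ by two gives
$$2r=\frac{F(x)}{\mu/2}+\sum_iw_i^+\nabla c_i(x)+\sum_i\big(p_i(x)+2e_i\big).$$
Thus $2r$ is the residual of the new quadruple at $\tau=1$. Since $Q^+=\sum_iw_i^+H_i\succeq Q/4$, we have $\|2r\|^*_{Q^+}\le4\|r\|_Q^*\le16\beta^2$.

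*Cost.* The matrix $N+D/\theta$ has a positive definite symmetric part. It can therefore be inverted by block recursion in $O(n^\omega)$ operations. The intermediate matrices in the Sherman–Morrison updates have the same property, so these updates are well defined and cost $O(n^2)$ each.

The remaining work in Steps 0 and 4 is $O(mn^2)$. It includes forming the affine mapping $\nabla P$, which can then be evaluated in $O(n^2)$ operations. By Proposition 3.1(a), Lemma 3.2 and (22), all executions of Steps 2 and 3 cost $O(mL^4n^2)$. By Lemma 4.1, all executions of Step 1 cost $O(t\sqrt m\,Ln^2)=O(mL^5n^2)$. The proof is complete. □

We now drop the two additional assumptions made in Section 2. Suppose only that $S$ is nonempty and lies in a known ball. After translating and scaling $x$, and multiplying $F$ and the $c_i$ by positive numbers, we may assume that
$$\emptyset\ne S\subset\{x\mid\|x\|\le1\},\qquad\|A\|,\ \|b\|,\ |c_i(0)|,\ \|\nabla c_i(0)\|\le1, \tag{23}$$
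with Euclidean and spectral norms. This normalization takes $O(mn^2)$ operations, since the Frobenius norm may be used to bound $\|A\|$. The next theorem is our main result.

**Theorem 4.3** *Suppose that (4) and (23) hold, and let $0<\varepsilon<1$. A point $x$ with*
$$\|x\|\le1,\qquad g(x)\le\varepsilon,\qquad c_i(x)\le\varepsilon\quad(i=1,\dots,m) \tag{24}$$
*can be computed deterministically in*
$$O\big((mn^2\log^5(2m)+n^\omega)\log(2m/\varepsilon)\big) \tag{25}$$
*operations.*

**Proof.** Let $\beta$ be given by (5) for $m+2$ constraints, and put $\xi_0=m/\beta^2$ and $K=5/\varepsilon$. Consider the VI in the variables $(x,\xi)\in R^{n+1}$ with the monotone affine mapping $(F(x),K)$ and the $m+2$ constraints
$$c_i(x)-\xi\le0\quad(i=1,\dots,m),\qquad\|x\|^2-1\le0,\qquad\xi(\xi-2\xi_0)\le0.$$
Their Hessians have a positive definite sum, and $(0,\xi_0)$ is strictly feasible. At this point the last two constraints have zero gradient, and the first $m$ slacks $s_i$ lie in $[\xi_0/2,2\xi_0]$. Hence $\nu=\sum_{i\le m}1/s_i$ lies in $[\beta^2/2,2\beta^2]$.

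Start from $(0,\xi_0)$ with $\mu=K/(2\nu)$, zero errors, and $w_i=1/s_i$ for all $m+2$ constraints. Then $P=m+2$. At $\tau=1$, the $\xi$-component of the residual is $K/\mu-2\nu=0$. Its $x$-component is
$$\frac b\mu+2\sum_{i\le m}\frac{\nabla c_i(0)}{s_i},$$
whose Euclidean norm is at most $5\beta^2$. The ball constraint gives $Q\succeq\mathrm{diag}(2I,0)$, so $\|r\|_Q^*\le5\beta^2$. The starting quadruple is therefore admissible.

Initially $\mu\le K/\beta^2$. After $O(\log(2m/\varepsilon))$ stages we have $5(m+2)\mu\le\varepsilon$, and Theorem 4.2 gives the cost (25).

Let $(x,\xi)$ be the final point. It is strictly feasible, so $\|x\|<1$, $\xi>0$ and $c_i(x)<\xi$. For every $y\in S$, the point $(y,0)$ is feasible, and Proposition 2.5 yields
$$\langle F(x),x-y\rangle+K\xi\le\varepsilon.$$
This shows that $g(x)\le\varepsilon$. Since $\langle F(x),x-y\rangle\ge-4$ by (23), it also shows that $\xi\le5/K=\varepsilon$. □

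Under Slater's condition, the output can be made exactly feasible.

**Corollary 4.4** *Under the assumptions of Theorem 4.3, suppose that a point $\hat x$ with $c_i(\hat x)\le-\sigma$ for all $i$ is known, where $0<\sigma\le1$. Then a point $x\in S$ with $g(x)\le\varepsilon$ can be computed within the bound (25), with $\varepsilon$ replaced by $\sigma\varepsilon$.*

**Proof.** Let $x'$ satisfy (24) with accuracy $\sigma\varepsilon/9$, and put $x=(1-\varepsilon/9)x'+(\varepsilon/9)\hat x$. By convexity, $x\in S$. By (23), the function $g$ is $4$-Lipschitz on the unit ball. Hence $g(x)\le\varepsilon/9+8\varepsilon/9=\varepsilon$. □

The next proposition confirms that the term $mn^2$ cannot be avoided.

**Proposition 4.5** *Let $m\ge2$ and $\varepsilon\le1/(48n)$. A deterministic algorithm that achieves (24) for all problems satisfying (4) and (23) must, on some problem, read all $mn(n+1)/2$ quadratic coefficients of the constraints.*

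**Proof.** Let $a=(1,\dots,1)/\sqrt n$, $F\equiv-a$, and $c_i(x)=\|x\|^2-1$ for all $i$. The output satisfies $\|x\|\le1$ and $\langle a,x\rangle\ge1-\varepsilon$. Hence $\|x\|^2\ge1-2\varepsilon$ and $\|x-a\|^2\le2\varepsilon$, so every coordinate of $x$ is at least $3/(4\sqrt n)$.

If the coefficient of $x_jx_l$ in some $c_i$ was not read, add $x_jx_l$ to that constraint. The new problem still satisfies (4) and (23), and the algorithm returns the same point. The modified constraint has value at least $9/(16n)-2\varepsilon>\varepsilon$ there. This is a contradiction. □

Thus (25) is optimal for dense data, up to logarithmic factors, when $m\ge n^{\omega-2}$. For smaller $m$ the dominant term is $n^\omega$. We prove no lower bound of that order, but note that already for $m=1$ the problem includes solving a dense positive definite linear system to high accuracy.

**Remark 4.6** If $F=\nabla\varphi$ for a convex quadratic function $\varphi$, then $\varphi(x)-\min_S\varphi\le g(x)$. Theorem 4.3 and Corollary 4.4 therefore solve convex QCQP within the same bounds.

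**Remark 4.7** Let the constraints be as in Corollary 4.4, and let $F$ now be an arbitrary mapping. Once $F(x)$ is known, the maximization in (3) is a convex QCQP, associated with the affine mapping $y\mapsto F(x)+G(y-x)$. If $\Gamma$ is a given upper bound on $\|G\|$ and $\|F(x)-Gx\|$, then Corollary 4.4 computes $\hat f(x)$ to within $\varepsilon\Gamma$. The same argument applies to $g(x)$. For dense convex quadratic constraints with $m\ge n^{\omega-2}$, the merit functions (2) and (3) can thus be evaluated, up to logarithmic factors, at the cost of forming the polyhedron $T(x)$ of [16].

## References

[1] A. Auslender, *Optimisation: Méthodes Numériques*, (Masson, Paris, 1976).

[2] J. van den Brand, Y.T. Lee, A. Sidford, Z. Song, Solving Tall Dense Linear Programs in Nearly Linear Time, *Proceedings of STOC* (2020).

[3] L. Chen, J. Wei, Accelerated Gradient and Skew-Symmetric Splitting Methods for a Class of Monotone Operator Equations, arXiv:2303.09009 (2023).

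[4] M.B. Cohen, Y.T. Lee, Z. Song, Solving Linear Programs in the Current Matrix Multiplication Time, *Journal of the ACM*, 68 (2021).

[5] S. Dong, Y.T. Lee, G. Ye, A Nearly-Linear Time Algorithm for Linear Programs with Small Treewidth: A Multiscale Representation of Robust Central Path, *Proceedings of STOC* (2021).

[6] R.M. Freund, Theoretical Efficiency of a Shifted-Barrier-Function Algorithm for Linear Programming, *Linear Algebra and its Applications*, 152 (1991) 19-41.

[7] M. Fukushima, Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems, *Mathematical Programming*, 53 (1992) 99-110.

[8] M. Fukushima, Z.-Q. Luo, P. Tseng, A Sequential Quadratically Constrained Quadratic Programming Method for Differentiable Convex Minimization, *SIAM Journal on Optimization*, 13 (2003) 1098-1119.

[9] H. Jiang, Y.T. Lee, Z. Song, S.C. Wong, An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games and its Applications, *Proceedings of STOC* (2020).

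[10] N. Karmarkar, A New Polynomial-Time Algorithm for Linear Programming, *Combinatorica*, 4 (1984) 373-395.

[11] Y.T. Lee, Z. Song, Q. Zhang, Solving Empirical Risk Minimization in the Current Matrix Multiplication Time, *Proceedings of COLT* (2019).

[12] S. Mehrotra, J. Sun, A Method of Analytic Centers for Quadratically Constrained Convex Quadratic Programs, *SIAM Journal on Numerical Analysis*, 28 (1991) 529-544.

[13] Y. Nesterov, A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$, *Soviet Mathematics Doklady*, 27 (1983) 372-376.

[14] Y. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, (SIAM, Philadelphia, 1994).

[15] A. Rodomanov, D. Kropotov, A Superlinearly-Convergent Proximal Newton-Type Method for the Optimization of Finite Sums, *Proceedings of ICML* (2016).

[16] K. Taji, M. Fukushima, A New Merit Function and a Successive Quadratic Programming Algorithm for Variational Inequality Problems, *SIAM Journal on Optimization*, 6 (1996) 704-713.

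[17] P.M. Vaidya, An Algorithm for Linear Programming which Requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ Arithmetic Operations, *Mathematical Programming*, 47 (1990) 175-201.

[18] Y. Yao, L.O. Jolaoso, Y. Shehu, J.-C. Yao, Primal Methods for Constrained Variational Inequalities: Optimal Rates, Feasibility Trade-offs, and Lower Bounds, arXiv:2609.32981 (2026).

[19] L. Zhang, N. He, M. Muehlebach, Primal Methods for Variational Inequality Problems with Functional Constraints, arXiv:2403.12859 (2024).

[20] Z. Zhang, G. Lan, Solving Convex Smooth Function Constrained Optimization Is Almost As Easy As Unconstrained Optimization, arXiv:2210.05807 (2022).

[21] Semidefinite Programming Faster than $n^{3.5}$, preprint, arXiv:2612.33657 (2026).
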